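# AC-HH: The Value of Amplification Curves for Finding Heavy Hitter Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population consists of $f$ communities of $N$ individuals each, and an unknown number of its members are infected. Gabrys et al. asked how many pooled tests are needed to find the communities that hold a $1/k$ share of all infections, and how the answer depends on the quantization of the PCR readout and on adaptivity. We answer these questions for randomized schemes with constant error probability, assuming $f\ge k^2$ and the usual constant-factor gap between heavy and light communities. Pools may contain unequal sample amounts.

The first part of the paper treats equal viral loads. If the thresholds have nondecreasing spacings and occupy $s\le\log N$ octaves, the optimal number of nonadaptive tests is $\Theta(k\log f\log N/s)$. In this range, $m$ equidistant thresholds save a factor of order $\log m$ over binary tests. In contrast, $m$ PCR cycles save a factor of order $m$, which is the largest order possible for monotone tests with $m+1$ outcomes.

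The second part allows the loads to vary over $\rho\ge2$ octaves. For $2\rho\le m\le\rho\log N$ and sufficiently large $f$, the saving from $m$ cycles is $\Theta((m/\rho)\log\rho)$. If all sample amounts must be equal, loads that vary by a factor of $m\log m$ already reduce the saving to a constant.

The third part shows that, for equal loads, a second round of testing makes the dependence on $N$ additive.

**Index Terms.** Semiquantitative group testing, community-aware testing, heavy hitters, RT-PCR.

## I. Introduction

Pooled testing goes back to Dorfman [1], whose tests report only whether a pool contains an infected sample. A PCR test reports more. Its amplification curve shows the cycle at which fluorescence becomes detectable, and this gives the logarithm of the amount of virus in the pool.

**Semiquantitative group testing (SQGT)** [2] models such a readout by $m$ thresholds. When the task is to identify a given number of infected individuals, counting limits the adaptive saving over binary tests to a factor of order $\log(m+1)$. Gabrys et al. [3] designed schemes that attain this saving.

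The same work proposed a different task, motivated by quarantine decisions. Among $f$ communities with $d$ infections in total, one should find the **heavy hitter communities**, which are those with at least $d/k$ infections. The number $d$ is unknown. Four issues raised in [3] bear on this task.

1. **Dependence on the number of infections.** The binary scheme in [3] uses $O(k\log f\cdot4^d\log(k\log f))$ tests, so it is useful only for very small $d$.
2. **Granularity of the readout.** No SQGT scheme was given, and the dependence of the cost on the thresholds was left open.
3. **Variable viral loads.** Loads differ by orders of magnitude, so a reading does not determine how many infected individuals are in the pool.
4. **Adaptivity.** It was left open whether adaptive schemes need fewer tests.

We address all four for randomized schemes, with communities of size $N$, $f\ge k^2$, and a fixed gap between heavy and light communities. Section II gives the precise model.

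For **nonadaptive testing**, the optimal number of binary tests is $\Theta(k\log f\log N)$. The table lists the order of the factor by which semiquantitative tests reduce this number. Each entry comes from matching upper and lower bounds. Here $s$ counts the octaves occupied by the thresholds, with the zero threshold counted as one.

| Thresholds | Viral loads | Conditions | Saving |
|---|---|---|---|
| nondecreasing spacings | equal | $s\le\log N$ | $s$ |
| $m$ equidistant | equal | $m\le N$ | $\log(m+1)$ |
| $m$ PCR cycles | equal | $m\le\log N$ | $m$ |
| $m$ PCR cycles | in $[1,2^\rho]$, $\rho\ge2$ | $2\rho\le m\le\rho\log N$ and $\log f\ge\log\rho\,\log(k\rho)$ | $(m/\rho)\log\rho$ |
| $m$ PCR cycles | in $[1,2^\rho]$, $\rho\ge2$ | equal sample amounts and $2^\rho\ge m\log m$ | $1$ |

The third line says that an outcome with $\log(m+1)$ bits can replace order $m$ binary outcomes. This is possible because a nonadaptive design must be ready for $\log N$ different scales of infection. A binary test is informative at only a constant number of these scales, while a PCR test can be informative at $m$ of them. The first line shows that this range determines the saving, and that finer thresholds within the same octaves add at most a constant factor.

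For **adaptive testing** with equal loads, two rounds and $O(k\log f+\log N/s)$ tests suffice. With unrestricted adaptivity and $f\to\infty$, the counting bound is attained up to a factor that tends to one as the gap shrinks.

The paper is organized as follows. Section II describes the model and earlier work. Section III treats equal loads, Section IV treats variable loads, and Section V treats adaptive schemes. Section VI lists open problems.

## II. Background

Logarithms are to base two, $h$ is the binary entropy function, and $[x]=\{1,\dots,x\}$.

### A. The test model

Each infected individual $j$ has an unknown but fixed load $v_j\in[1,R]$, where $R$ is known. *Equal loads* means $R=1$. As in [3], a test takes $a_j$ copies of the sample of individual $j$. We call the nonnegative integer $a_j$ a *weight*.

The *total* of the test is $\sum a_jv_j$, summed over the infected individuals. For integer thresholds $0=\tau_0<\tau_1<\dots<\tau_{m-1}$, a total $x$ produces the outcome
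$$Q(x)=|\{j:\tau_j<x\}|\in\{0,\dots,m\}.$$
The *widths* are $w_j=\tau_j-\tau_{j-1}$. An *octave* is an interval $[2^u,2^{u+1})$ with $u$ an integer, and
$$s=1+\text{the number of octaves that contain a positive threshold}.$$

Three choices are of particular interest, and all have nondecreasing widths.

- *Binary tests* have $m=s=1$.
- *Equidistant thresholds* $\tau_j=j\tau$ give the saturation model of [3], and $s=\Theta(\log(m+1))$.
- *Cycle thresholds* $\tau_j=2^j$, $j\ge1$, describe an ideal PCR that doubles its product in each cycle. Here $s=m$, and $Q(x)=\min(m,\lceil\log x\rceil)$ for $x>1$.

A *monotone test* is any nondecreasing function from sets of infected individuals to $\{0,\dots,m\}$.

### B. Heavy hitter communities

There are $f$ disjoint communities with $N$ members each. Community $i$ has $d_i$ infected members, and $d=\sum_id_i$. Fix $\epsilon\in(0,1/2]$. Community $i$ is *heavy* if $d_i\ge d/k$ and $d_i>0$. It is *light* if $d_i\le(1-\epsilon)d/k$.

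A scheme may be randomized. For every infected set and every choice of loads, it must output with probability at least $2/3$ a list that contains all heavy communities and no light community. A correct list has at most $2k$ entries. Throughout, we assume that
$$k\ge2,\qquad f\ge\max(k^2,2^{10}),\qquad N\ge4.$$
Implied constants in upper bounds depend only on $\epsilon$. Those in lower bounds are absolute.

### C. Related approaches

**SQGT and communities.** The schemes in [2], [4], [5] and the community-aware schemes in [6] identify individuals. Tropical group testing [7] uses widely spaced sample amounts, and encodes identities in differences of cycle readings. We use both of these ideas.

**Sketches.** With exact counts, the Count-Min sketch [8] finds heavy hitters from $O(k\log f)$ sums. Our schemes combine its hashing with subsampling, a combination familiar from superspreader detection [9]. Do Ba, Indyk, Price and Woodruff [10] proved a lower bound for linear sketches by superimposing instances of geometrically growing size, and our hard instance follows this idea. Their argument subtracts known instances from the measurements, which is impossible after quantization and saturation. We replace that step by an entropy argument.

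**Unknown prevalence.** Estimating $d$ with binary tests is studied in [11]–[13], and our estimation step is of the same kind. Kawachi, Rossman and Watanabe [14] showed that finding one element of a set of unknown size by nonadaptive monotone queries costs an extra logarithmic factor. Bshouty and Haddad-Zaknoon [15] studied finding several defectives with binary tests, and Bshouty [16] closed the gap in their bounds. The principle that a binary test is informative at few scales comes from this line of work.

That principle alone does not suffice for SQGT, because an accurate count has large entropy at many scales. The main step in our lower bound shows that most of this entropy is inherited from smaller scales.

## III. AC-HH schemes: equal viral loads

**Theorem 1.** *Let $R=1$.*

*(a) For any thresholds, $O(k\log f\,\lceil\log N/s\rceil)$ nonadaptive tests suffice. For cycle thresholds, and for equidistant thresholds with $\tau=1$, weights in $\{0,1\}$ suffice.*

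*(b) If the widths are nondecreasing, every nonadaptive scheme uses $\Omega(k\log f\log N/s)$ tests.*

*(c) Every nonadaptive scheme of monotone tests with $m+1$ outcomes uses $\Omega(k\log f\log N/m)$ tests.*

The following example motivates the construction.

**Example 2.** Suppose that $0$, $100$ and $10^4$ are thresholds. Give weight $1$ to a random sample of individuals, weight $101$ to a sparser sample, and weight $10001$ to a still sparser one. Unless about a hundred infected individuals fall into one sample, the outcome identifies the sparsest sample that contains an infection. One test thus acts as three binary tests at different sampling rates. $\square$

### A. A nonadaptive scheme

We state the lemmas of this subsection for general $R$, for later use. Put $\delta=\epsilon/4$ and $\bar s=\lceil s/\log(2R)\rceil$.

A *law* is a distribution on the nonnegative integers. To test a set with a law, give its members independent weights from that law, and give everyone else weight zero.

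For real $\theta\ge1$, a *$\theta$-detector* consists of a law, a threshold $\sigma$, and a cutoff $\kappa\ge1/3$ with the following property. When a set with $y$ infected members is tested with the law, the probability $\pi$ that the total exceeds $\sigma$ satisfies
$$\pi\ge\kappa+\tfrac{\delta}{10}\ \text{ if }y\ge\theta,\qquad \pi\le\kappa-\tfrac{\delta}{10}\ \text{ if }y\le(1-\delta)\theta,\qquad \pi\le\tfrac{2y}{\theta}\ \text{ always}.\tag{1}$$

**Lemma 3.** *For every $M\ge2$, there are $O(\lceil\log M/\bar s\rceil)$ laws such that every $\theta\in[1,M]$ has a detector that uses one of them. If $R=1$, the laws can be supported on $\{0,1\}$ for the two threshold families named in Theorem 1(a).*

*Proof:* Let $K=40/\delta$ and $\sigma_1=0$. As long as possible, let $\sigma_{\lambda+1}$ be the least threshold that is at least $KR(\sigma_\lambda+1)$. This produces $\sigma_1,\dots,\sigma_p$. Every positive threshold lies in one of the intervals $[\max(1,\sigma_\lambda),KR(\sigma_\lambda+1))$, and each of these meets $O(\log(2R))$ octaves. Hence $p=\Omega(\bar s)$.

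We use one law for each $u\in\{-1,p-1,2p-1,\dots\}$ with $u<\lceil\log M\rceil$. An individual receives a random *rank* in $\{0,\dots,p\}$ with
$$\Pr[\text{rank}\ge\lambda]=1-\exp(-2^{-u-\lambda}),\qquad\lambda\in[p].\tag{2}$$
Rank $0$ has weight $0$, and rank $\lambda\ge1$ has weight $\sigma_\lambda+1$.

Fix $\lambda$ and put $z=y2^{-u-\lambda}$. With probability $1-e^{-z}$, some infected member has rank at least $\lambda$, and then the total exceeds $\sigma_\lambda$. The expected contribution of the lower ranks is at most
$$y\sum_{1\le\lambda'<\lambda}2^{-u-\lambda'}R(\sigma_{\lambda'}+1)\le z\sigma_\lambda\sum_{j\ge1}(2/K)^j\le\frac{\delta z\sigma_\lambda}{10}.$$
By Markov's inequality, the probability $\pi$ of exceeding $\sigma_\lambda$ satisfies
$$1-e^{-z}\le\pi\le1-e^{-z}+\delta z/10.\tag{3}$$
Given $\theta$, choose $u$ and $\lambda$ so that $z_0=\theta2^{-u-\lambda}\in(1/2,1]$, and put $\kappa=1-e^{-z_0}-\delta/10$. Since
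$$e^{-(1-\delta)z_0}-e^{-z_0}\ge\delta z_0e^{-z_0}\ge0.3\,\delta,$$
(3) implies (1).

The same argument applies if we stop at $p=1$. We call the resulting laws *binary laws*. They use weights in $\{0,1\}$ and only the threshold $0$.

For the last assertion, note that $2,4,\dots,2^b$ are thresholds for some $b\ge s-2$. Fix a constant integer $b_0$ with $2^{b_0}\ge100/\delta^2$. Binary laws handle $\theta\le2^{b_0+1}$. They also handle all $\theta$ if $b<2b_0$, since then $s=O(1)$.

In the remaining case, use the Bernoulli$(q)$ laws with
$$q=2^{-u(b-b_0)}(1-\delta/4)^j,\qquad0\le u\le\frac{\log M}{b-b_0},\quad0\le j\le\lceil8/\delta\rceil.$$
Choose $u$ and $i\in[b_0,b)$ with $2^{i+1}\le\theta2^{-u(b-b_0)}<2^{i+2}$. Then choose $j$ so that $\sigma=2^i$ satisfies
$$(1-3\delta/4)q\theta\le\sigma\le(1-\delta/4)q\theta.$$
Chebyshev's inequality gives $\pi\ge0.84$ for $y\ge\theta$ and $\pi\le0.16$ for $y\le(1-\delta)\theta$. Markov's inequality gives $\pi\le yq/\sigma\le2y/\theta$. So (1) holds with $\kappa=1/2$. $\blacksquare$

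**Lemma 4.** *With $O(\lceil\log(kN)/\bar s\rceil)$ nonadaptive tests and probability at least $0.95$, one can either correctly declare that no community is heavy, or find $\theta\in[1,N]$ with*
$$(1-\delta)^2d/k\le\theta\le\max(1,d/k).\tag{4}$$

*Proof:* Consider the grid of points $(1-\delta)^{-j}$, $j\ge0$, up to the first point $M\ge2kN$. Test the whole population $r_0$ times with each law of Lemma 3. A grid point *fires* if at least a fraction $\kappa$ of the tests of its detector exceed $\sigma$.

Let $\eta=\exp(-r_0\delta^2/50)$. By Hoeffding's inequality, a point $x\le d$ fails to fire with probability at most $\eta$. By Hoeffding's and Markov's inequalities, a point $x\ge d/(1-\delta)$ fires with probability at most $\min(\eta,6d/x)$. The sum of the latter bounds over the grid tends to zero with $\eta$, uniformly in $d$ and $M$.

Let $\hat d$ be the largest point that fires, or $0$ if none does. For a large constant $r_0$, with probability at least $0.95$,
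$$(1-\delta)\min(d,M)\le\hat d\le d/(1-\delta).\tag{5}$$
Put $\theta=\max(1,(1-\delta)\hat d/k)$. If $\theta>N$, then $d/k>N$ and no community is heavy. Otherwise $d\le M$, because $d>M$ would give $\theta\ge2(1-\delta)^2N>N$. Now (4) follows from (5). $\blacksquare$

**Lemma 5.** *For each integer $r\ge1$, there is a design of $O(kr\lceil\log N/\bar s\rceil)$ nonadaptive tests with the following property. Given any $\theta\in[1,N]$ that satisfies (4), the decoder accepts each heavy community and rejects each light one, with error probability at most $\exp(-r\delta^2/200)$ per community. If $\theta$ is known before testing, $O(kr)$ binary tests suffice.*

*Proof:* For each law of Lemma 3, repeat the following $r$ times independently. Assign the communities at random to $B=\lceil20k/\delta^2\rceil$ buckets, and test every bucket with the law. Using the $\theta$-detector, accept a community if its bucket exceeds $\sigma$ in at least $\kappa r$ repetitions.

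The bucket of a heavy community has at least $\theta$ infected members, so it exceeds $\sigma$ with probability at least $\kappa+\delta/10$.

Now consider a light community. Except with probability $k/(\delta B)\le\delta/20$, the other communities add at most $\delta d/k$ infections to its bucket. The bucket then has at most
$$(1-3\delta)d/k\le(1-\delta)^3d/k\le(1-\delta)\theta$$
infections. So it exceeds $\sigma$ with probability at most $\kappa-\delta/20$. Hoeffding's inequality gives the error bound. If $\theta$ is known in advance, a single binary law is enough. $\blacksquare$

> **Algorithm 1: Nonadaptive AC-HH scheme**
> 1. ***Test:*** Run the designs of Lemmas 4 and 5 together, with independent randomness and $r=\lceil200\delta^{-2}\ln(20f)\rceil$.
> 2. ***Find the scale:*** Compute $\theta$ by Lemma 4, or return the empty list if that lemma declares that no community is heavy.
> 3. ***Classify:*** Return the communities accepted in Lemma 5.

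*Proof of Theorem 1(a):* Here $\bar s=s$. By a union bound, Algorithm 1 fails with probability at most $0.1$. $\blacksquare$

### B. A self-similar infection pattern

Put $k'=\lfloor k/2\rfloor$ and $L=\lfloor\frac14\log N+\frac12\rfloor$. Then $L\ge\frac18\log N$ and $16^{L-1}\le N/4$.

A *pick* of size $x$ is a uniformly random $x$-subset of a uniformly random community. For a *level* $\ell\in[L]$, let $\mathcal P_\ell$ be the multiset sum of $k'$ independent picks of size $4^{\ell-1}$. Let $C_\ell$ be the tuple of their communities.

A *background* for level $\ell$ is a sum of further independent picks, with total size at most $k'4^{\ell-1}$. Members of $\mathcal P_\ell$ have load $1$, and background loads are chosen independently of $\mathcal P_\ell$. On a multiset, totals are computed with multiplicity, and a general monotone test is applied to the underlying set.

**Lemma 6.** *Fix a background for each level, and let $Y_\ell$ be the vector of outcomes on $\mathcal P_\ell$ plus its background. Suppose that every fixed family of $T$ permitted tests satisfies*
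$$\sum_{\ell=1}^LI(C_\ell;Y_\ell)\le T\Lambda.$$
*Then every nonadaptive scheme uses $\Omega(k\log f\log N/\Lambda)$ tests.*

*Proof:* Let $\omega$ be the random seed of the scheme. Replace any output with more than $2k$ entries by the empty list.

Two picks of sizes $x$ and $x'$ intersect with probability at most $xx'/(fN)$. The total size at level $\ell$ is at most $k4^{\ell-1}$. So all picks are disjoint except with probability
$$\frac{k^216^{\ell-1}}{2fN}\le\frac18.$$
If they are disjoint, they form a valid input in which all entries of $C_\ell$ are heavy. The output therefore contains all these entries with probability at least $1/2$.

If $C_\ell$ were independent of $(Y_\ell,\omega)$, this probability would be at most $(2k/f)^{k'}$. Data processing for relative entropy gives
$$I(C_\ell;Y_\ell\mid\omega)\ge\frac{k'}2\log\frac f{2k}-1\ge k'\Big(\frac{\log f}4-\frac32\Big)\ge\frac{k'\log f}{10}.$$
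Sum over $\ell$ and apply the hypothesis for each value of $\omega$. $\blacksquare$

Our main instance is defined by $\mathcal I_0=\emptyset$ and
$$\mathcal I_\ell=\mathcal I_{\ell-1}+\mathcal I'_{\ell-1}+\mathcal P_\ell,\tag{6}$$
where $\mathcal I'_{\ell-1}$ is a fresh independent copy of $\mathcal I_{\ell-1}$. By induction, $|\mathcal I_\ell|\le2k'4^{\ell-1}$. Hence $\mathcal I_{\ell-1}+\mathcal I'_{\ell-1}$ is a background for level $\ell$.

For a fixed test, let $S_\ell$ be the sum of its weights over $\mathcal I_\ell$. The sequence $S_\ell$ is nondecreasing.

For an increasing event $E$, let $\ell_E$ be the least $\ell\in\{0,\dots,L\}$ with $\Pr[\mathcal I_\ell\in E]\ge1/2$, or $L+1$ if there is none. Write $\ell(x)$ for $\ell_E$ when $E$ is the event that the sum of weights exceeds $x$. The next lemma uses the squaring argument of Bollobás and Thomason [17].

**Lemma 7.** *(i) For every increasing event $E$,*
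$$\Pr[\mathcal I_\ell\in E]\le2^{\ell+1-\ell_E}\quad(\ell<\ell_E),\qquad\Pr[\mathcal I_\ell\notin E]\le2^{\ell_E-\ell-1}\quad(\ell\ge\ell_E).$$
*In particular, $\sum_\ell h(\Pr[\mathcal I_\ell\in E])=O(1)$.*

*(ii) We have $\ell(2x)\le\ell(x)+2$. For $0<x<x'$,*
$$\sum_\ell\Pr[x<S_\ell\le x']\le2\lceil\log(x'/x)\rceil+3.$$

*Proof:* Let $q_\ell=\Pr[\mathcal I_\ell\notin E]$. By (6), $q_\ell\le q_{\ell-1}^2$. This gives the bound for $\ell\ge\ell_E$.

For $\ell<\ell_E$, put $z=2^{\ell+1-\ell_E}$. Then $q_\ell^{1/z}\ge q_{\ell_E-1}>1/2$, so $q_\ell>2^{-z}\ge1-z$. The entropy sum is bounded because $h(x)=O(\sqrt{\min(x,1-x)})$.

For (ii), we may assume $\ell(x)+2\le L$. The multiset $\mathcal I_{\ell(x)+2}$ contains two copies of $\mathcal I_{\ell(x)+1}$. Each has weight above $x$ with probability at least $3/4$, so both do with probability at least $1/2$. This proves $\ell(2x)\le\ell(x)+2$.

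Thus at most $2\lceil\log(x'/x)\rceil$ levels lie in $[\ell(x),\ell(x'))$. By (i), the levels below this range contribute at most $2$ to the sum, and those above it contribute at most $1$. $\blacksquare$

*Proof of Theorem 1(c):* The outcome of a monotone test is determined by $m$ increasing events. By Lemma 7(i), its entropies on $\mathcal I_1,\dots,\mathcal I_L$ sum to $O(m)$. Apply Lemma 6 with $\Lambda=O(m)$. $\blacksquare$

### C. Lower bounds for nonadaptive SQGT

For arbitrary thresholds, let
$$\mathcal U=\bigcup_{j\ge1}[w_j,2\tau_j].$$
Each connected component $[g,g']$ of $\mathcal U$ has $g'\ge2g$. Any two thresholds in the same component differ by at least $g$. Define
$$s^*=1+\sum_{[g,g']}\log(g'/g).$$
Informally, $s^*$ counts the binary digits of the total on which the outcome depends.

**Claim 8.** *If the widths are nondecreasing, then $s^*\le3s$.*

*Proof:* Let $x\in[w_j,\tau_j]$, and let $i\le j$ be the least index with $\tau_i\ge x$. Then
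$$\tau_i=\tau_{i-1}+w_i<x+w_j\le2x.$$
Hence $\mathcal U\subseteq\bigcup_{i\ge1}[\tau_i/2,2\tau_i]$. This set lies in the occupied octaves and their immediate neighbors. $\blacksquare$

**Lemma 9.** *On the instances (6) with equal loads, any $T$ fixed tests satisfy $\sum_\ell I(C_\ell;Y_\ell)=O(Ts^*)$.*

*Proof:* For each test and each component $[g,g']$, define a *digit* at level $\ell$. It equals $\lfloor S_\ell/g\rfloor$ if $S_\ell\le g'$, and it equals the symbol $*$ otherwise. Let $V_\ell$ be the vector of all digits of all tests.

Let $Z_\ell$ be the list of picks added to $\mathcal I_{\ell-1}$ in (6). It determines $C_\ell$ and each increment $S_\ell-S_{\ell-1}$, and it is independent of $V_{\ell-1}$. We have
$$I(C_\ell;Y_\ell)\le I(Z_\ell;V_\ell)+H(Y_\ell\mid V_\ell).\tag{7}$$

*Part 1: The second term.* Fix a test. Its digits tell whether $S_\ell$ is below, inside or above each component. All positive thresholds lie in $\mathcal U$. So if $S_\ell\notin\mathcal U$, the digits and the indicator of $S_\ell>0$ determine the outcome.

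If $S_\ell\in[g,g']$, its digit confines it to a half-open interval of length $g$. This interval contains at most one threshold of that component, so at most two outcomes remain possible.

The test therefore contributes at most $h(\Pr[S_\ell>0])+\Pr[S_\ell\in\mathcal U]$ to $H(Y_\ell\mid V_\ell)$. By Lemma 7, these contributions sum over $\ell$ to $O(s^*)$.

*Part 2: The first term.* By independence,
$$H(V_{\ell-1})=H(V_{\ell-1}\mid Z_\ell)\le H(V_\ell\mid Z_\ell)+H(V_{\ell-1}\mid V_\ell,Z_\ell).$$
Consequently
$$I(Z_\ell;V_\ell)\le H(V_\ell)-H(V_{\ell-1})+H(V_{\ell-1}\mid V_\ell,Z_\ell).$$
The joint entropies telescope, and we obtain
$$\sum_\ell I(Z_\ell;V_\ell)\le H(V_L)+\sum_\ell H(V_{\ell-1}\mid V_\ell,Z_\ell).\tag{8}$$

By subadditivity, the right side can be bounded one digit at a time. A digit contributes at most $\log(g'/g+2)$ to $H(V_L)$.

To describe its value at level $\ell-1$ given $(V_\ell,Z_\ell)$, first reveal whether $S_{\ell-1}>g'$. If so, the old digit is $*$. Otherwise there are three cases.

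- If $S_\ell<g$, the old digit is $0$.
- If $g\le S_\ell\le g'$, the new digit and the increment confine $S_{\ell-1}$ to an interval of length $g$. The old digit has at most two possible values.
- If $S_\ell>g'$, the old digit has at most $g'/g+1$ possible values.

The conditional entropy of the old digit is therefore at most
$$h(\Pr[S_{\ell-1}>g'])+\Pr[g\le S_\ell\le g']+\Pr[S_{\ell-1}\le g'<S_\ell]\,\log(g'/g+1).$$
By Lemma 7, the first two terms sum over $\ell$ to $O(\log(g'/g))$. The events in the third term are disjoint for different $\ell$, so that term also sums to $O(\log(g'/g))$.

Summing over components and tests bounds (8) by $O(Ts^*)$. With (7) and Part 1, this proves the lemma. $\blacksquare$

*Proof of Theorem 1(b):* Combine Lemma 6, Claim 8 and Lemma 9. $\blacksquare$

## IV. AC-HH schemes with variable viral load

Under variable loads, a light community can produce a larger total than a heavy one. We now determine how much of the saving from cycle thresholds survives.

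**Theorem 10.** *Consider nonadaptive schemes with cycle thresholds and loads in $[1,R]$, where $R=2^\rho\ge4$.*

*(a) If $2\rho\le m\le\rho\log N$ and $\log f\ge\log\rho\,\log(k\rho)$, the optimal number of tests is*
$$\Theta\!\left(k\log f\log N\cdot\frac{\rho}{m\log\rho}\right).$$

*(b) The optimal number of tests is $\Theta(k\log f\log N)$ if $\rho\ge m$. The same holds if weights are restricted to $\{0,1\}$ and $R\ge m\log m$.*

### A. Paired tests

The ranks in Lemma 3 must now be about $\rho$ cycles apart, so Algorithm 1 saves a factor of order $m/\rho$. This proves the upper bound in Theorem 10(a) for bounded $\rho$. In this subsection we assume the hypotheses of that part, and that $\rho$ exceeds a large constant.

To gain the remaining factor $\log\rho$, we widen each rank by another $\Theta(\rho)$ cycles and use them to carry a symbol. Comparing two tests of the same samples cancels the unknown load, as in [7].

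**Lemma 11.** *Let $r=C\lceil\log f/\log\rho\rceil$ for a sufficiently large integer constant $C$. There is a design of $O(kr\rho\log N/m)$ nonadaptive tests with the following property. Given $\theta\in[1,N]$ satisfying (4), with probability at least $0.95$ the decoder finds a set of candidates that includes all heavy communities and only communities with $d_i>d/(k\rho)$.*

*Proof:* Put
$$G=\lfloor\rho/40\rfloor,\qquad A=\lceil\rho\rceil+8G+12,\qquad p=\lfloor(m-1)/A\rfloor,\qquad b_\lambda=2^{A(\lambda-1)+2}.$$
Then $A\le3\rho/2$, so $p\ge1$ and $p=\Theta(m/\rho)$.

For each $u\in\{-1,p-1,2p-1,\dots\}$ with $u<\lceil\log N\rceil$, perform $r$ independent repetitions of the following design. Assign the communities at random to $200k$ buckets. Give community $i$ a uniform symbol $c_i\in[G]$, and give each individual a rank according to (2). Test each bucket twice, omitting rank $0$:

- In the *reference test*, rank $\lambda$ has weight $b_\lambda$.
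- In the *coded test*, rank $\lambda$ in community $i$ has weight $2^{8c_i}b_\lambda$.

The decoder considers the integers $t\le\lceil\log N\rceil$ with $\theta\le2^t<4k\theta$. There are at most $\log k+3$ of them. By (4), $d\le2k\theta\le2k2^t$.

Fix such a $t=u+\lambda$, and write $b=b_\lambda$. Let $Y$ and $Y'$ be the reference and coded outcomes of the bucket of community $i$. A repetition for this $u$ *votes* for $i$ if
$$Y\ge\log b,\qquad Y'<m,\qquad|Y'-Y-8c_i|<2.$$
A community is a candidate if it receives at least $r/16$ votes for some $t$.

Define the *low mass* of a set of infected individuals as $2^{8G}R$ times the sum of the reference weights of its members of rank below $\lambda$. It bounds the contribution of those members to either test. Its expectation per individual is at most
$$2^{A-12}\cdot2^{-t}b\sum_{j\ge1}2^{(1-A)j}\le2^{-10}\,2^{-t}b.\tag{9}$$

*Heavy communities.* Let $i$ be heavy and take $t=\lceil\log d_i\rceil$. The decoder considers this value because $\theta\le d_i\le2k\theta$.

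Put $z=d_i2^{-t}\in(1/2,1]$. The probability that one infected member of $i$ has rank $\lambda$ and all its other infected members have lower ranks is at least
$$d_ie^{-z}\big(\exp(2^{-t-1})-1\big)\ge ze^{-z}/2\ge0.15.$$
The other communities add at most $2^t/100$ infected individuals to the bucket in expectation. One of these has rank at least $\lambda$ with probability at most $0.01$. By (9), the low mass of the bucket exceeds $b$ with probability at most $0.001$.

So with probability at least $1/8$, there is a load $v\in[1,R]$ for which the two totals lie in $[vb,2vb]$ and $[2^{8c_i}vb,2^{8c_i+1}vb]$. Both are at most $2^{Ap}\le2^{m-1}$, and the repetition votes for $i$. By Chernoff's bound, $i$ fails to be a candidate with probability at most $e^{-r/64}$.

*Small communities.* Suppose $d_i\le\theta/G$, and fix any $t$ considered by the decoder. By (2) and (9), except with probability $2/G$, community $i$ has no infected member of rank at least $\lambda$ and has low mass at most $b/4$. Assume that this holds.

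Let $X$ and $X'$ be the contributions of the other communities to the two totals. A vote requires the reference total to exceed $b/2$, and hence $X'\ge X>b/4$. The totals then lie in $[X,2X]$ and $[X',2X']$. Neither outcome is saturated, so a vote implies
$$|\log(X'/X)-8c_i|<4.$$
At most one symbol satisfies this inequality, and $(X,X')$ is independent of $c_i$. A vote therefore has probability at most $3/G$ overall. Receiving $r/16$ votes has probability at most $2^r(3/G)^{r/16}\le G^{-r/32}$, since $G$ is large.

By hypothesis $r\ge C\log(k\rho)$, and also $r\log G=\Omega(C\log f)$. Take a union bound over all communities and values of $t$. With probability at least $0.95$, all heavy communities are candidates, and every candidate has $d_i>\theta/G\ge d/(k\rho)$. $\blacksquare$

*Proof of the upper bounds in Theorem 10:* For (a), run the designs of Lemmas 4, 5 and 11 independently, using the same $r$ in the last two. At most $k\rho$ communities have $d_i>d/(k\rho)$. Since $r\ge C\log(k\rho)$, Lemma 5 makes no error on any of them with probability at least $0.95$. Return the accepted candidates. As $\bar s=\Theta(m/\rho)$, the number of tests is $O(kr\rho\log N/m)$.

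For (b), use Algorithm 1 with binary laws. $\blacksquare$

### B. Lower bounds with masking

Give all background individuals the same random load $U$, where $\log U$ is uniform on $[\rho-1,\rho]$ and independent of the picks. For a fixed test and level, let $X$ and $W$ be the sums of its weights over the background and over $\mathcal P_\ell$, respectively. Put
$$\Delta_\ell=Q(UX+W)-Q(UX).$$

**Claim 12.** *The information $I(C_\ell;Y_\ell)$ is at most the sum of $H(\Delta_\ell)$ over the tests. If $UX>2^{m-1}$, then $\Delta_\ell=0$. If $X\ge1$, then*
$$\mathbb E[\Delta_\ell\mid X,W]\le\frac{3W}{RX}.\tag{10}$$

*Proof:* The background and $U$ are independent of $C_\ell$, so conditioning on them cannot decrease the information. Given them, each outcome is determined by its $\Delta_\ell$. The second assertion holds because $Q(UX)=m$.

For (10), put $z=\log(1+2W/(RX))\le3W/(RX)$. Then
$$\Delta_\ell\le\lceil\log(UX)+z\rceil-\lceil\log(UX)\rceil.$$
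Since $\log(UX)$ is uniform modulo one, the right side has mean $z$. $\blacksquare$

*Proof of the lower bound in Theorem 10(a):* Use the backgrounds from (6), and fix a test. Then $S_{\ell-1}\le X$ and $S_\ell=X+W$. By Lemma 6 and Claim 12, it suffices to prove
$$\sum_\ell H(\Delta_\ell)=O\big((m/\rho)\log\rho\big).\tag{11}$$

Let $\varphi(x)=\min(m,\log\max(x,1))$, so that $\varphi\le Q\le\varphi+1$. Put $j_\ell=\varphi(S_\ell)-\varphi(S_{\ell-1})$. These numbers are nonnegative and sum to at most $m$.

We always have $\Delta_\ell\le j_\ell+2$. Indeed, if $W\le UX$, then $\Delta_\ell\le1$. Otherwise,
$$\Delta_\ell\le Q(2W)-Q(UX)\le\varphi(S_\ell)+2-\varphi(S_{\ell-1}).$$

Call $\ell$ a *jump* if $W>0$, $W\ge\sqrt R\,X$ and $UX\le2^{m-1}$. At most one jump has $S_{\ell-1}=0$. Every other jump has $1\le S_{\ell-1}\le2^{m-\rho}$ and $S_\ell\ge\sqrt R\,S_{\ell-1}$, and hence $j_\ell\ge\rho/2$. So there are at most $1+2m/\rho$ jumps. Using $\log(3+j)\le\log(3+\rho)+2j/\rho$, we obtain
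$$\sum_{\text{jumps }\ell}\log(1+\Delta_\ell)=O\big((m/\rho)\log\rho\big).\tag{12}$$

To treat the other levels, let $\beta_\ell=\Pr[S_\ell>0,\ S_{\ell-1}\le2^m]$ and $J=[\ell(1/2),\ell(2^m)]$. By Lemma 7, $J$ contains at most $2m+3$ levels, and $\beta_\ell\le2^{1-\operatorname{dist}(\ell,J)}$.

If $\Delta_\ell>0$ and $\ell$ is not a jump, then $1\le X\le2^m$ and $W<\sqrt R\,X$. By (10),
$$\sum_\ell\mathbb E\big[\Delta_\ell\,\mathbf 1\{\ell\text{ is not a jump}\}\big]\le\frac3{\sqrt R}\sum_\ell\beta_\ell=O(m/\rho).\tag{13}$$
Put $p_\ell=\Pr[\Delta_\ell>0]$. The bound on the number of jumps, together with (12) and (13), gives
$$\sum_\ell p_\ell=O(m/\rho),\qquad\sum_\ell\mathbb E\log(1+\Delta_\ell)=O\big((m/\rho)\log\rho\big).$$

Comparing the positive values of $\Delta_\ell$ with the distribution $1/(i(i+1))$, $i\ge1$, gives
$$H(\Delta_\ell)\le h(p_\ell)+2\,\mathbb E\log(1+\Delta_\ell).$$
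It remains to bound $\sum_\ell h(p_\ell)$. Since $p_\ell\le\beta_\ell$, the levels outside $J$ contribute $O(1)$. Inside $J$, we use
$$h(p)\le p\log(e/p)\le p\log\rho+(\log e)/\rho.$$
These terms sum to $O((m/\rho)\log\rho)$, which proves (11). $\blacksquare$

*Proof of the lower bounds in Theorem 10(b):* If $\rho\ge m$, give every infected individual load $R$. Each outcome is then $0$ or $m$, and Theorem 1(c) applies with two outcomes.

Now suppose that all weights lie in $\{0,1\}$. As the background for level $\ell$, use $k'4^{\ell-1}$ picks of size one, with load $U$. Let a test contain a fraction $\alpha>0$ of the population. Then $X$ is binomial, and $X$ and $W$ are independent with common mean $\mu=\alpha k'4^{\ell-1}$.

When $X=0$, we have $\Delta_\ell=Q(W)\le W$. Together with Claim 12, this gives
$$\mathbb E\Delta_\ell\le\mu e^{-\mu}+\frac{3\mu}R\,\mathbb E\!\left[\frac{\mathbf 1\{1\le X\le2^m\}}X\right].$$
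The second term is at most $\mu$. It is also at most $6/R$, because $\mathbb E[1/(X+1)]\le1/\mu$. For $\mu\ge2^{m+1}$, Chernoff's bound shows that it is at most $\mu e^{-\mu/8}$.

A nonnegative integer variable with mean $x$ has entropy at most $\psi(x)=(1+x)\log(1+x)-x\log x$. This function is increasing and subadditive. Since $\mu$ quadruples from one level to the next, only $O(m)$ levels have $1\le\mu\le2^{m+1}$. Hence
$$\sum_\ell H(\Delta_\ell)\le O(1)+O(m)\,\psi(6/R)=O\Big(1+\frac{m\log R}R\Big).$$
This is $O(1)$ when $R\ge m\log m$, and Lemma 6 completes the proof. $\blacksquare$

## V. Adaptive AC-HH schemes

**Theorem 13.** *Let $R=1$, and let the thresholds be arbitrary.*

*(a) Two rounds and $O(k\log f+\log N/s)$ tests suffice.*

*(b) There is an adaptive scheme whose number of tests is at most*
$$(1+\epsilon)k\left\lceil\frac{\log f}{\log(m+1)}\right\rceil+O(k\log k+\log\log N).$$

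*(c) Every adaptive scheme uses, in the worst case, a number of tests that is at least*
$$\frac{\max\{k\log(f/k),\ \log\log N\}-O(1)}{\log(m+1)}.$$

In particular, for binary tests, adaptivity reduces the cost from $\Theta(k\log f\log N)$ to $\Theta(k\log f+\log\log N)$.

*Proof:* For (a), apply Lemma 4 in the first round and the last assertion of Lemma 5 in the second.

For (b), we use the earlier lemmas with $\epsilon/2$ in place of $\epsilon$.

*Part 1: Find the scale.* In Lemma 4, use binary laws, with separate tests for each grid point. For a point $x\le d$, a test is negative with probability at most $2x/d$. Since $1-\kappa\ge1/e$, the point fails to fire with probability at most $\min(\eta,6x/d)$.

The error bounds are now summable on both sides of $d$. So with probability at least $0.95$, all points at most $d$ fire and no point at least $d/(1-\delta)$ does. Binary search finds a firing point whose successor does not fire, or reaches an end of the grid. This gives (5), and hence the conclusion of Lemma 4, with $O(\log\log(kN))$ tests.

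*Part 2: Find heavy groups.* Merge the communities at random into $F=\lceil4\cdot10^4k^3/\epsilon\rceil$ groups. Apply Lemma 5 to the groups, using $O(k\log k)$ binary tests. With probability at least $0.95$, every group containing a heavy community is accepted, and every accepted group has $D>(1-\epsilon/2)d/k$ infections. There are then at most $(1+\epsilon)k$ accepted groups. If there are more, the scheme stops.

The sum of $d_id_j$ over ordered pairs $i\ne j$ in a common group has mean at most $d^2/F$. With probability at least $0.99$, it is at most $100d^2/F$. A group whose largest community has $d_{\max}$ infections contributes at least $D(D-d_{\max})$ to this sum. Each accepted group therefore satisfies
$$1-\frac{d_{\max}}D\le\frac{400k^2}F\le\frac{\epsilon}{100k}.$$
Its largest community is thus not light. Moreover, each heavy community is the largest in its group, since it holds at least a $1/k$ share of the infections in that group.

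*Part 3: Isolate one infection in each accepted group.* By (4), $\theta/2\le D\le2k\theta$. Give the members of the group independent uniform labels in $[0,1]$. Put $x_0=\min(1,20k/\theta)$, and cut $[0,x_0]$ into $M_0=10^6k^5$ equal cells.

The probability that no infected label lies in $[0,x_0]$ is at most $e^{-10k}$. The probability that two infected labels share a cell is at most $D^2x_0^2/M_0\le1/(600k)$.

Binary search with $O(\log k)$ tests finds the first cell that contains an infected label. Outside the two events above, this cell holds only the infected individual with the least label. That individual is uniform among the infected members of the group, so it belongs to the largest community except with probability $\epsilon/(100k)$.

*Part 4: Identify its community.* We use the one-defective search of [3]. Split the remaining possible communities into $m+1$ nearly equal parts. Give the members of the cell the weights $0,\tau_0+1,\dots,\tau_{m-1}+1$ according to their parts. The outcome identifies the part that contains the infection. After $\lceil\log f/\log(m+1)\rceil$ tests, one community remains, and we add it to the output.

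The failure probabilities of all parts sum to less than $1/3$. This proves (b).

For (c), suppose that a scheme uses at most $T$ tests. Consider the $\binom fk$ inputs in which the first member of each of $k$ communities is infected. They require different outputs. Averaging over the seed gives $(m+1)^T\ge\frac23\binom fk$, which is the first bound.

For the second bound, perform all tests in the decision tree of the scheme at once. This is a nonadaptive scheme with at most $(m+1)^T/m$ tests. Theorem 1(c) gives $(m+1)^T=\Omega(\log N)$. $\blacksquare$

## VI. Conclusions

In the parameter ranges of Theorems 1 and 10, we determined the nonadaptive cost of finding heavy hitter communities up to constant factors. With equal loads and nondecreasing widths, the saving over binary tests is the number of octaves that the thresholds occupy. With cycle thresholds and loads spread over $\rho$ octaves, each block of $\rho$ cycles contributes about $\log\rho$ to the saving, provided that unequal sample amounts are allowed.

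Several problems remain open:

- *Irregular thresholds.* For arbitrary thresholds with $s\le\log N$ and equal loads, our proofs place the saving between $\Omega(s)$ and $O(\min(m,s^*))$. These bounds can differ when the widths decrease.
- *Few communities and small gaps.* We assumed $f\ge k^2$ and a fixed gap $\epsilon$. We did not determine the cost when $f$ is close to $k$, or its dependence on $\epsilon$.
- *Limited sample material.* The paired tests use weights exponential in $m$, while weights in $\{0,1\}$ give only a constant saving once $R\ge m\log m$. The trade-off between these extremes is unknown.
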